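\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\vm}{v_{\max}}

\title{Between Many-Eyes and Sentinels:\\ The Number of Watchers in Groups with Noisy Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent theory predicts that animal groups spread vigilance over many eyes when its costs are convex, and concentrate it in sentinels when they are concave. That theory takes the allocation of roles for granted. We study the same model when $N$ individuals follow a common rule and must allocate roles from one look at each other's states, perceived through Gaussian noise with accuracy $h$. The rule may be any anonymous function of what is seen. We first locate, for every group size, the exact curvature at which many-eyes behaviour loses stability. It is the same for selfish and cooperative groups, and if costs stay on its convex side then many-eyes is the only equilibrium. We then count the watchers in large groups, assuming benefits of scanning type, a fixed weighted threat, and a rule that maximises the potential of the game. For moderately concave costs and $0<h<1$, neither classical strategy is optimal. The effective number of watchers is $N^{\gamma+o(1)}$, where $\gamma=\log(1/h)/(1+\log(1/h))$. The exponent depends on perception alone, and runs from $1$ (many-eyes) to $0$ (sentinels) as accuracy improves.
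\end{abstract}

\subsubsection*{Keywords}

collective vigilance $|$ many-eyes $|$ sentinels $|$ coordination $|$ division of labour $|$ game theory $|$ hypercontractivity

\section{Introduction}

A foraging group can keep watch for predators in two familiar ways. Everyone may look up occasionally, as in many bird flocks \cite{pulliam}, or one animal may stand guard while the rest feed, as in meerkats \cite{clutton}. What decides between these many-eyes and sentinel strategies is a long-standing question \cite{bed15}.

Pilgrim et al.\ \cite{pilgrim} gave an answer in terms of costs. Convex costs favour sharing vigilance equally and concave costs favour concentrating it, in both selfish and cooperative groups. Their sentinel solutions require each animal to know which role is its own, and they note that coordination is not modelled explicitly. Yet for much of the field coordination is the defining feature of sentinel behaviour \cite{bed97,bed15}. A group that aims for one guard, and is unsure whose turn it is, will often have none.

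Earlier work on coordination studies particular mechanisms. Vigilance models weigh coordinated scanning against the cost of monitoring companions \cite{ward,rgv}, or let guards take turns according to their energy reserves \cite{bed97,bed01}. The closest study outside vigilance compares random with coordinated specialisation in microorganisms, and finds coordination favoured in small groups \cite{cooper}. The uncoordinated extreme is covered by the volunteer's dilemma \cite{diekmann} and by evolutionary branching in public goods games \cite{dhk}. In information theory there are limits on agreement from noisy copies of a signal \cite{mossel}, and on symmetry breaking by agents who communicate over a noisy channel \cite{zhang}. These results do not say how far a group should concentrate its vigilance when it makes the best possible use of imperfect information.

Here we answer that question for groups whose members observe one another once, through Gaussian noise. This adds a single parameter, the accuracy $h$, to the model of \cite{pilgrim}. Theorem~\ref{thm:boundary} gives the boundary of many-eyes behaviour for every $N$ and $h$. Our main result, Theorem~\ref{thm:number}, shows what lies beyond that boundary in large groups with scanning benefits and a fixed weighted threat. When costs are moderately concave, the optimal number of watchers grows as a fractional power of $N$, and we determine the power exactly. In this regime, many-eyes and sentinels are the two ends of a continuum.

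\section{A Model of Collective Vigilance with Noisy Coordination}

\subsection{Benefits and Costs}

Following \cite{pilgrim}, each of $N\ge2$ individuals chooses a vigilance $v_i\in[0,\vm]$ and has fitness
\[
 f_i=b(S)-c(v_i),\qquad S=\sum_i v_i .
\]
Both functions are twice continuously differentiable and vanish at zero, with $b'>0$, $b''<0$ and $c'>0$. We measure their concavity by
\[
 A_b=-b''/b',\qquad A_c=-c''/c'.
\]
Our running example is the family simulated in \cite{pilgrim},
\begin{equation}\label{eq:family}
 b(S)=r(1-e^{-S}),\qquad c(v)=\frac{e^{\alpha v}-1}{\alpha},
\end{equation}
where $r$ is the predation threat. Here $A_b=1$ and $A_c=-\alpha$.

\subsection{What Individuals Know}

At the start of a bout, individual $j$ has a state $\theta_j$, such as its posture or readiness to stop feeding. The state has no direct effect on fitness, but it can be used to allocate roles. Individual $i$ knows its own state and perceives the others with accuracy $h\in[0,1]$:
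\[
 X_{ii}=\theta_i,\qquad X_{ij}=h\,\theta_j+\sqrt{1-h^2}\,\xi_{ij}\quad(j\ne i).
\]
All $\theta_j$ and $\xi_{ij}$ are independent standard normal variables. We call $X_i=(X_{ij})_j$ the \emph{view} of $i$.

A \emph{rule} is a measurable function that sets $v_i$ from $i$'s own state, its $N-1$ observations of others, and a private random number. Everyone uses the same rule, and the rule is \emph{anonymous}, meaning symmetric in the observations of others. It is otherwise arbitrary. Many-eyes behaviour is a constant rule. Another rule is ``guard if my state is the highest that I can see''.

At $h=0$ individuals act independently. At $h=1$ they agree on the ranking of their states, so they can implement any allocation of roles considered in \cite{pilgrim}.

\subsection{Selfish and Cooperative Groups}

A selfish individual maximises $f_i$ and a cooperative one maximises $\sum_j f_j$. Either way, the part of its objective that it controls is $B(S)-c(v_i)$. Here $B=\kappa b$ is the weighted benefit, with $\kappa=1$ in selfish groups and $\kappa=N$ in cooperative groups. A rule is an \emph{equilibrium} if, almost surely, $v_i$ maximises
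\[
 u\mapsto \E[B(u+S_{-i})\mid X_i]-c(u),\qquad S_{-i}=S-v_i .
\]
The game has the potential \cite{ms}
\[
 \Phi=\E\Big[B(S)-\sum_i c(v_i)\Big],
\]
which increases when the rule is adjusted along individual incentives. An equilibrium is \emph{stable} if no uniformly small change of the rule increases $\Phi$. A rule is \emph{optimal} if it maximises $\Phi$. Optimal rules exist and are stable equilibria (see SI). In cooperative groups they maximise mean fitness. In selfish groups they are the equilibria of highest potential.

\section{Results}

\subsection{The Boundary of Many-Eyes Behaviour}

Suppose that each animal watches a little more when its state seems higher than those of its companions, and a little less when it seems lower. With concave costs this saves effort. Because perceptions disagree, the adjustments do not quite cancel, and the resulting fluctuation in $S$ lowers the expected benefit. The fraction of the variance that cannot be cancelled turns out to be the unique root $\lambda\in[0,1]$ of
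\begin{equation}\label{eq:lambda}
 (1-\lambda)^2=h^2\big(1+(N-2)\lambda\big).
\end{equation}
The same number controls all rules, however nonlinear.

\begin{theorem}\label{thm:boundary}
Let $N\ge2$ and $0\le h<1$. The following hold in both selfish and cooperative groups.
\begin{itemize}
\item[(a)] If $A_c(v)<\lambda A_b(S)$ for all $v\in[0,\vm]$ and $S\in[0,N\vm]$, there is exactly one equilibrium, and it is constant.
\item[(b)] A constant equilibrium $u\in(0,\vm)$ is unstable if $A_c(u)>\lambda A_b(Nu)$.
\item[(c)] In the family \eqref{eq:family} the boundary is therefore $\alpha=-\lambda$. If $-1<\alpha<-\lambda$, every equilibrium with $0<v_i<\vm$ almost surely is unstable. If $\alpha<-1$, every equilibrium uses only the levels $0$ and $\vm$.
\end{itemize}
\end{theorem}

As $h\to1$ we have $\lambda\to0$, which is the convex/concave boundary of \cite{pilgrim}. At $h=0$ we have $\lambda=1$, which gives the branching condition $c''<B''$ of \cite{dhk}. For a pair, $\lambda=1-h$. For $N=16$ and $h=1/2$, $\lambda\approx0.14$.

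\subsection{The Number of Watchers}

For fixed $h>0$, $\lambda$ tends to zero as the group grows. One might conclude that noise is harmless in large groups, and that concave costs then produce sentinels as they do with perfect information. We show that this is false.

Define the \emph{effective number of watchers} by
\[
 n=\frac{(\E S)^2}{\E\sum_i v_i^2}.
\]
If exactly $m$ animals watch, at a common fixed level, then $n=m$.

We assume a benefit of scanning type \cite{pulliam}, in which a predator succeeds if nobody scans during its approach time $\tau$. The approach time may have any bounded distribution. In suitable units,
\begin{equation}\label{eq:scan}
 B(S)=\int_{(0,1]}(1-e^{-\tau S})\,\mu(d\tau),
\end{equation}
where the total mass of $\mu$ is the weighted threat $\kappa r$. We hold $B$ and $c$ fixed as $N\to\infty$. For selfish groups this means a fixed threat $r$. For cooperative groups it means $r\propto1/N$, as when a successful predator takes one victim.

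Suppose that some vigilance is worthwhile, $B'(0)>c'(0)$, and define $S^*>0$ by $B'(S^*)=c'(0)$. This is the collective vigilance of a large many-eyes group. An individual who volunteers vigilance $v$ in such a group, unnoticed by the rest, suffers the net loss
\[
 \Delta(v)=c(v)-\big[B(S^*+v)-B(S^*)\big].
\]
We call costs \emph{moderately concave} if $c''(0)<0$ but such volunteering does not pay:
\begin{equation}\label{eq:nolone}
 \Delta(v)\ge\delta_0v^2\quad\text{on $[0,\vm]$, for some }\delta_0>0 .
\end{equation}
In this regime a division of labour is valuable, but only if it is coordinated.

\begin{theorem}\label{thm:number}
Fix $0<h<1$, a cost $c$, and a weighted benefit \eqref{eq:scan} with $B'(0)>c'(0)$. Put
\[
 \ell=\log\frac1h,\qquad \gamma=\frac{\ell}{1+\ell}.
\]
As $N\to\infty$, every sequence of optimal rules behaves as follows.
\begin{itemize}
\item[(a)] If $c$ is convex, then $n=N$.
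\item[(b)] If $\Delta(v)<0$ for some $v$, then $n$ stays bounded.
\item[(c)] If $c$ is moderately concave, then
\[
 n=N^{\gamma+o(1)} .
\]
For each $\varepsilon>0$ and large $N$, the expected number of individuals with vigilance in $[N^{-\gamma-\varepsilon},N^{-\gamma+\varepsilon}]$ lies between $N^{\gamma-3\varepsilon}$ and $N^{\gamma+3\varepsilon}$. The gain in $\Phi$ over the best constant rule is $N^{-\gamma+o(1)}$.
\end{itemize}
The lower bound $n\ge N^{\gamma-o(1)}$ needs \eqref{eq:nolone} but not $c''(0)<0$. It holds for all rules whose potential is at least that of the best constant rule.
\end{theorem}

In the family \eqref{eq:family} with $\kappa r>1$, we have $\Delta(v)=c(v)-(1-e^{-v})$. The theorem then covers every $\alpha\neq-1$:
\begin{itemize}
\item $\alpha\ge0$: all $N$ individuals watch equally.
\item $-1<\alpha<0$: there are $N^{\gamma+o(1)}$ effective watchers, with $\gamma\approx0.41$ at $h=0.5$ and $\gamma\approx0.10$ at $h=0.9$.
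\item $\alpha<-1$: the effective number of watchers is bounded, as with sentinels.
\end{itemize}

The exponent has a simple heuristic explanation. If $n$ watchers select themselves by their own states, being a watcher is an event of probability $n/N$. Noise erases rare events quickly, and at best a fraction of about $(n/N)^{\ell}$ of the variance of this event can be recovered from one look. The watchers have $n$ independent looks between them. They can therefore correct for fluctuations in their own number when $n\,(n/N)^\ell\ge1$, that is, when $n\ge N^\gamma$. In the SI we construct a rule that reaches this limit, and prove that no rule can profitably pass it.

\subsection{Extensions}

Social context enters only through $B$. Both theorems therefore also apply when each individual gives weight $R$ to the fitness of each companion, with $\kappa=1+(N-1)R$.

The last statement of Theorem~\ref{thm:number} applies to sigmoidal costs that satisfy \eqref{eq:nolone}. Such costs can favour sentinels under perfect information. With any fixed amount of noise, however, no adjustment that starts from the best many-eyes rule and increases $\Phi$ can bring $n$ below $N^{\gamma-o(1)}$.

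\section{Discussion}

Our results separate the roles of habitat and perception. The cost curve, measured against the benefit, decides which regime a large group is in. If lone volunteering pays, vigilance is concentrated in a few individuals however poor their perception. If costs are moderately concave, the exponent governing the number of watchers is set by perception alone. Two species with identical costs and threats can then organise their vigilance quite differently.

The theorem also bears on why coordinated vigilance is uncommon \cite{ward,rgv}. With moderately concave costs, passive observation yields a gain of only $N^{-\gamma+o(1)}$ in potential. Any fixed charge for monitoring will outweigh this in a large enough group. This suggests that sentinel systems in such habitats should be confined to small groups, or should rely on signals that are almost never missed, such as dedicated sentinel calls \cite{bed15}.

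There are limits to what we have proved. Individuals take one look, the noise is Gaussian, and they cannot exchange messages or recognise fixed ranks. In selfish groups, Theorem~\ref{thm:number} does not describe equilibria whose potential is below that of many-eyes. It does not cover cooperative groups facing an undiluted threat, for which $B$ grows with $N$. Finally, it is asymptotic, so Theorem~\ref{thm:boundary} is the relevant prediction for small groups.

\section{Materials and Methods}

Norms are taken in standard Gaussian measure. The noise operator is $T_\rho g(x)=\E g(\rho x+\sqrt{1-\rho^2}\,\xi)$. It is self-adjoint and multiplies Hermite polynomials of total degree $m$ by $\rho^m$. We write $\Pi_d$ for the orthogonal projection onto degree at most $d$. For $g\ge0$, let $\Ent g=\E[g\log g]-\E g\log\E g$. We use the following standard facts, valid in every dimension.
\begin{itemize}
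\item[(F1)] Hypercontractivity \cite{nelson}: $\|T_\rho g\|_2\le\|g\|_{1+\rho^2}$. With H\"older's inequality, this gives
\[
 \|T_{e^{-t}}g\|_2\le\|g\|_1^{\tanh t}\,\|g\|_2^{1-\tanh t}\qquad(t\ge0).
\]
\item[(F2)] Entropy decay, equivalent to the logarithmic Sobolev inequality \cite{gross}: $\Ent(T_\rho g)\le\rho^2\Ent g$.
\item[(F3)] If $g\ge0$ is a function of independent variables $Y_k$, then $\sum_k\Ent(\E[g\mid Y_k])\le\Ent g$. Also $\Ent(\sum_j g_j)\le\sum_j\Ent g_j$.
\item[(F4)] If $g\ge0$ has mean $A>0$, Taylor's theorem gives $\Ent g\ge\frac12\E[(g-A)^2/\max(g,A)]$.
\end{itemize}

Some ingredients have precedents. For the family \eqref{eq:family}, the \emph{optimality} of a constant rule in Theorem~\ref{thm:boundary}(a) can also be deduced from Gaussian reverse H\"older inequalities \cite{borell,cdp}; see \cite{ledoux} for general functionals. Our argument excludes all other equilibria as well. A lowest eigenvalue similarly governs stability in network games \cite{bkd}. Lemma~\ref{lem:degree} is a form of the standard principle that functions with small support have high degree \cite[Chapter 9]{odonnell}. The main new steps are Propositions~\ref{prop:limit} and~\ref{prop:build}.

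\section{Supplementary Information - Detailed Analysis of the Boundary}

Throughout, $0\le h<1$.

\subsection{The Covariance of Views}

Each view is standard Gaussian in $\mathbb R^N$. Let $\Sigma$ be the covariance matrix of $(X_1,\dots,X_N)$, with blocks $\Sigma_{ij}=\E X_iX_j^T$.

The vectors $(X_{ij})_i$ are independent for different $j$. Within each, the correlation is $h$ between $X_{jj}$ and any other entry, and $h^2$ between any two other entries. The eigenvalues are therefore $1-h^2$ (if $N>2$) and those of
\[
 \begin{pmatrix}1&h\sqrt{N-1}\\ h\sqrt{N-1}&1+(N-2)h^2\end{pmatrix},
\]
whose characteristic equation is \eqref{eq:lambda}. That equation gives $0<\lambda\le1-h\le1-h^2$, so $\lambda$ is the smallest eigenvalue of $\Sigma$.

A corresponding eigenvector $\mathbf e=(\mathbf e_1,\dots,\mathbf e_N)$ has $\mathbf e_{ii}=1$ and $\mathbf e_{ij}=-(1-\lambda)/((N-1)h)$ for $j\ne i$, read as $0$ when $h=0$. Thus $y_i=\mathbf e_i\cdot X_i$ is an anonymous function of the view, and
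\begin{equation}\label{eq:eig}
 \E\Big(\sum_i y_i\Big)^2=\lambda\sum_i\E y_i^2 .
\end{equation}

\subsection{Existence of Optimal Rules}

As in \cite{mw}, identify a rule with the joint law of $(X_1,v_1)$. These laws form a weakly compact set. Since $\Sigma$ is nonsingular, the views have an integrable density with respect to the product of their marginals. Approximating it in $L^1$ by bounded continuous functions shows that $\Phi$ is continuous, so a maximiser exists.

If a maximiser were not an equilibrium, the smallest best response would be an anonymous rule with some expected gain $g>0$. Using it with probability $t$ would raise $\Phi$ by $Ntg+O(t^2)$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:boundary}}

\emph{Regularity.} Suppose that $\max A_c<\min A_b$. This holds in (a), and in (c) when $\alpha>-1$. Given an equilibrium, let
\[
 J(u,x)=\E[B'(u+S_{-i})\mid X_i=x].
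\]
The incentive to raise $u$ has the sign of $\log J(u,x)-\log c'(u)$. The $u$-derivative of this expression is at most $\max A_c-\min A_b<0$. It is also Lipschitz in $x$, uniformly in $u$: changing $x$ only translates the nondegenerate Gaussian law of the other views, and $B'$ is bounded above and away from zero on $[0,N\vm]$.

The best response is therefore unique and Lipschitz in $x$. So we may take $v_i$ to be a Lipschitz function of $X_i$, with
\begin{equation}\label{eq:foc}
 \E[B'(S)\mid X_i]=c'(v_i)\qquad\text{on the open set }\{0<v_i<\vm\}.
\end{equation}
Its gradient $g_i=\nabla v_i$ vanishes almost everywhere outside that set.

\emph{Part (a).} Given $X_i=x$, each $X_j$ equals $\Sigma_{ji}x$ plus a Gaussian vector, and the joint law of these vectors does not depend on $x$. Differentiating \eqref{eq:foc} gives, almost everywhere on the open set,
\[
 \E\Big[B''(S)\sum_j\Sigma_{ij}g_j\,\Big|\,X_i\Big]=c''(v_i)g_i=-A_c(v_i)\,\E[B'(S)\mid X_i]\,g_i .
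\]
Take the inner product with $g_i$, take expectations, and sum over $i$. With $g=(g_1,\dots,g_N)$,
\[
 \E\Big[B'(S)\Big(A_b(S)\,g^T\Sigma g-\sum_iA_c(v_i)|g_i|^2\Big)\Big]=0 .
\]
Since $g^T\Sigma g\ge\lambda|g|^2$, the hypothesis forces $g=0$. Every equilibrium is therefore a constant $u$. The ratio $B'(Nu)/c'(u)$ is strictly decreasing, so only one $u\in[0,\vm]$ satisfies the first-order condition (an inequality at the endpoints).

\emph{Part (b).} At an interior equilibrium, the first derivative of $\Phi$ along a perturbation $v_i+tz_i$ vanishes. The second derivative is
\[
 \mathcal Q(z)=\E\Big[B''(S)\Big(\sum_iz_i\Big)^2-\sum_ic''(v_i)z_i^2\Big].
\]
For instability it suffices to find an anonymous $z\in L^2$ with $\mathcal Q(z)>0$. Indeed, restricting $z_i$ to the set $\{|z_i|\le m,\ 1/m\le v_i\le\vm-1/m\}$ makes it admissible, and preserves the inequality for large $m$. At a constant equilibrium $u$, equation \eqref{eq:eig} gives
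\[
 \mathcal Q(y)=c'(u)\big(A_c(u)-\lambda A_b(Nu)\big)|\mathbf e|^2>0 .
\]

\emph{Part (c).} Put $p=-\alpha$. If $p>1$, then $\log J-\log c'$ is strictly increasing in $u$, so no interior level is a best response.

Let $\lambda<p<1$ and consider an interior equilibrium. Put $Z=\E B'(S)$, and let $\widehat\E$ denote expectation after reweighting by $B'(S)/Z$. The joint density of the views becomes proportional to $\exp(-\frac12x^T\Sigma^{-1}x-\sum_iv_i)$. By \eqref{eq:foc}, the density of $X_i$ becomes proportional to $\exp(-\frac12|x_i|^2-pv_i)$.

Let $d_i=\mathbf e_i\cdot g_i$ and $z_i=y_i/\lambda+d_i$. For a test function $F(X_i)$, integrate by parts along $\mathbf e$ in the joint density, and along $\mathbf e_i$ in the marginal:
\[
 \widehat\E\Big[F\sum_jz_j\Big]=\widehat\E[\mathbf e_i\cdot\nabla F]=\widehat\E[F\,(y_i+pd_i)].
\]
Hence $\widehat\E[\sum_jz_j\mid X_i]=y_i+pd_i$. Taking $F=y_i$ also gives $\widehat\E[y_i(y_i+pd_i)]=|\mathbf e_i|^2$. Therefore
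\begin{align*}
 \frac{\mathcal Q(z)}Z&=\sum_i\widehat\E\big[z_i(pz_i-y_i-pd_i)\big]
 =\Big(\frac p\lambda-1\Big)\sum_i\widehat\E[y_iz_i]\\
 &=\Big(\frac p\lambda-1\Big)\sum_i\Big[\frac{|\mathbf e_i|^2}{p}+\Big(\frac1\lambda-\frac1p\Big)\widehat\E y_i^2\Big]>0 .
\end{align*}
This completes the proof. \qed

\section{Supplementary Information - Detailed Analysis of the Number of Watchers}

Fix $0<h<1$ and put $\beta=(1-\gamma)/2$, so that $\ell\beta=\gamma/2$. For a rule, write
\[
 \sigma=N\E v_1^2,\qquad\text{so that}\quad n=(\E S)^2/\sigma .
\]
Constants $C$ may change from line to line. They and the $o(\cdot)$ terms may depend on the fixed parameters, but are uniform over rules and over $\tau\in(0,1]$.

We write $\E_i$ for the average over $\theta_i$ alone. For an anonymous function $g$ of the view, let
\[
 \langle g\rangle_i=\E[g(X_i)\mid\theta],\qquad \tilde g_i=\langle g\rangle_i-\E_i\langle g\rangle_i .
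\]
Given $\theta=(\theta_1,\dots,\theta_N)$, all the observations $X_{ij}$ are independent.

\subsection{Three Lemmas}

\begin{lemma}\label{lem:degree}
For $0<a<a'$ there is $\eta>0$ such that the following holds for large $N$, in any dimension. If $\|g\|_2\le s$, $\|g\|_1\le sN^{-a'}$ and $d\le a\log N$, then $\|\Pi_dg\|_2\le\frac12sN^{-\eta}$.
\end{lemma}

\begin{proof}
By (F1), $\|\Pi_dg\|_2\le e^{td}\|T_{e^{-t}}g\|_2\le sN^{at-a'\tanh t}$. The exponent is negative for small $t>0$.
\end{proof}

\begin{lemma}\label{lem:orth}
For every anonymous $g\in L^2$, we have $\|\sum_i\tilde g_i\|_2^2\le N\|g\|_2^2/(1-h^2)$.
\end{lemma}

\begin{proof}
Expand $g(X_i)$ in normalised Hermite polynomials, with coefficients $\hat g_i(\nu)$. The coefficient of $\tilde g_i$ at $\nu$ is $h^{|\nu|-\nu_i}\hat g_i(\nu)$ if $\nu_i\ne0$, and zero otherwise. If $\nu$ has $m$ nonzero entries, only $m$ indices $i$ contribute, each with a factor at most $h^{m-1}$. Apply Cauchy--Schwarz and the bound $mh^{2(m-1)}\le1/(1-h^2)$.
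\end{proof}

The next lemma limits how strongly the group can respond to one individual. Its state affects the others' chance of missing a predator through a small smoothed term, and through a correction that can only lower that chance.

\begin{lemma}\label{lem:response}
Fix $L,\omega>0$. Let $\pi$ be anonymous, with $0\le\pi\le1-\omega$ and $\E\pi\le L/N$. Put $G=\prod_{j\ne1}(1-\langle\pi\rangle_j)$. There are functions $k(\theta)$ and $D(\theta)\ge0$ with
\[
 G-\E_1G=T_h^{(1)}k-D,\qquad \|k\|_2^2+\E D\le C\,\frac{\log N}{N},
\]
where $T^{(1)}_h$ acts on the coordinate $\theta_1$ only.
\end{lemma}

\begin{proof}
\emph{Step 1: an entropy budget.} Fix $\theta_2,\dots,\theta_N$. For $j\ne1$ put
\[
 w_j(x)=\E[\pi(X_j)\mid\theta_2,\dots,\theta_N,\ X_{j1}=x],\qquad a_j=\langle\pi\rangle_j=T_hw_j(\theta_1).
\]
Let $\bar a_j=\E_1a_j$ and $\mathcal R=\sum_{j\ne1}\Ent w_j$.

Given $\theta$, the entropy of $\pi(X_j)$ is at most $a_j\log(1/a_j)$, because $\pi\le1$. By (F3), this bounds a sum of $N-1$ entropies, one for each observation made by $j$. By anonymity these have equal expectations over $\theta$. The one for $X_{j1}$ is $T_h(w_j\log w_j)(\theta_1)-a_j\log a_j$. By (F2), its average over $\theta_1$ is
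\[
 \Ent w_j-\Ent(T_hw_j)\ge(1-h^2)\Ent w_j .
\]
Since $\E\mathcal R=(N-1)\E\Ent w_2$, Jensen's inequality gives
\begin{equation}\label{eq:budget}
 (1-h^2)\,\E\mathcal R\le\E[a_2\log(1/a_2)]\le C\,\frac{\log N}{N}.
\end{equation}

\emph{Step 2: a convex majorant.} Let
\[
 \bar G=\prod_{j\ne1}(1-\bar a_j),\qquad W=\sum_{j\ne1}\frac{w_j(\theta_1)}{1-\bar a_j},\qquad A=\E_1W .
\]
If $A=0$, take $k=D=0$. Otherwise, note that $\bar G\le e^{-\omega A}$, and that $\Ent W\le\mathcal R/\omega$ by (F3). Applying $1+x\le e^x$ to each ratio $(1-a_j)/(1-\bar a_j)$ gives
\[
 G\le\min\{1,\ \bar G\,e^{-T_h(W-A)}\}.
\]
For a large constant $K=K(\omega)$, define the convex function
\[
 \chi(z)=\begin{cases}\bar Ge^{-z},&z\ge0,\\[2pt] \bar G(1-z)+Kz^2/(1+A)^2,&-A\le z\le0 .\end{cases}
\]
Then $0\le\chi\le C$. We claim that $\chi(z)\ge\min\{1,\bar Ge^{-z}\}$, which needs checking only for $z<0$. If $|z|\le\omega(1+A)/2$, it follows from Taylor's theorem, because $\bar Ge^{|z|}\le e^{\omega(1-A)/2}\le K/(1+A)^2$. For larger $|z|$, the quadratic term exceeds $1$. By Jensen's inequality, $F=\chi(W-A)$ therefore satisfies $G\le T_hF$.

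\emph{Step 3: the majorant is close.} For all $z\ge-A$,
\[
 \chi(z)-\bar G+\bar Gz\le\frac{Cz^2}{A+|z|},\qquad(\chi(z)-\bar G)^2\le\frac{Cz^2}{A+|z|}.
\]
To see this, use $\bar G\le C/(1+A)$. For $z\ge0$ both left sides are at most $\bar G\min(z,z^2)$, and for $z\le0$ both are at most $Cz^2/(1+A)^2$. By (F4), it follows that
\[
 \E_1F\le\bar G+C\mathcal R,\qquad \E_1(F-\E_1F)^2\le C\mathcal R .
\]
Also $\Var a_j\le\Var w_j\le2\Ent w_j$ by (F4). Jensen's inequality and Taylor's theorem then give
\[
 \E_1G\ge\exp\sum_{j\ne1}\E_1\log(1-a_j)\ge\bar Ge^{-C\mathcal R}\ge\bar G-C\mathcal R .
\]
Put $D=T_hF-G\ge0$ and $k=F-\E_1G=(F-\E_1F)+\E_1D$. We have $\E_1D\le C\min(1,\mathcal R)$, and hence $\E_1k^2\le C\mathcal R$. Now average over $\theta_2,\dots,\theta_N$ and use \eqref{eq:budget}.
\end{proof}

\subsection{Concentrated Vigilance Cannot Be Coordinated}

Suppose that the expected number of individuals who detect a predator is $\Lambda$. A large group of independent individuals then misses it with probability about $e^{-\Lambda}$. The next result shows that only vigilance below roughly $N^{-\gamma}$ can be used to improve on this.

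\begin{proposition}\label{prop:limit}
Fix $L,\varepsilon>0$. There is $\delta\in(0,1-\gamma)$ such that every rule with $\E S\le L$ and $\sigma\ge N^{-\gamma-\delta}$ satisfies, for all $\tau\in(0,1]$,
\[
 \E e^{-\tau S}\ge e^{-\Lambda}-C\sqrt{\sigma\sigma_0}-o(\sigma).
\]
Here $\Lambda=N\E[1-e^{-\tau v_1}]$ and $\sigma_0=N\E[v_1^2\,\mathbf 1\{v_1\le N^{-\gamma+\varepsilon}\}]$.
\end{proposition}

\begin{proof}
Let $\pi(X_1)=\E[1-e^{-\tau v_1}\mid X_1]$. Then $0\le\pi\le1-e^{-\vm}$ and $\Lambda=N\E\pi\le L$. By conditional independence,
\[
 \E e^{-\tau S}=\E\prod_i(1-\langle\pi\rangle_i).
\]
Write $\pi=\pi^{\rm lo}+\pi^{\rm hi}$, by restricting the conditional expectation to $v_1\le N^{-\gamma+\varepsilon}$ and to its complement. With $s=\sqrt{\sigma/N}$, we have $\|\pi\|_2\le s$, $N\|\pi^{\rm lo}\|_2^2\le\sigma_0$, and
\[
 \|\pi^{\rm hi}\|_1\le\min\{L/N,\ s^2N^{\gamma-\varepsilon}\}\le\sqrt L\,sN^{-\beta-\varepsilon/2}.
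\]

\emph{Step 1: removing the low degrees while staying almost nonnegative.} Apply Lemma~\ref{lem:degree} with $a=\beta+\varepsilon/4$ and $a'=\beta+\varepsilon/3$. Decrease the resulting $\eta$, if necessary, so that $\eta\le\min(\varepsilon,1-\gamma)$. Set
\[
 d=(\beta+\eta/4)\log N,\qquad\varrho=sN^{-\eta},\qquad\varphi=\sigma N^{-\eta/4},\qquad\delta=\tfrac14\eta\min(1,\ell).
\]
Then $\|\Pi_d\pi^{\rm hi}\|_2\le\varrho/2$ for large $N$. If $\|P\|_2\le\varrho$, then $\|(P-\varphi)^+\|_2\le\varrho$ and
\[
 \|(P-\varphi)^+\|_1\le\frac{\varrho^2}{\varphi}=\varrho\,\frac{N^{-3\eta/4}}{\sqrt{N\sigma}}\le\varrho N^{-\beta-\eta/2}.
\]
A second use of Lemma~\ref{lem:degree} gives $\|\Pi_d(P-\varphi)^+\|_2\le\varrho/2$. So the continuous map
\[
 P\mapsto\Pi_d\big(\pi^{\rm hi}+(P-\varphi)^+\big)
\]
sends the ball of radius $\varrho$, in the space of anonymous polynomials of degree at most $d$, into itself. By Brouwer's theorem it has a fixed point $P$. Put
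\[
 \zeta=\pi^{\rm hi}+(P-\varphi)^+-P=\pi^{\rm hi}-\min(P,\varphi),\qquad\psi=\pi-\zeta,\qquad Y=\sqrt N\,\|\psi\|_2 .
\]
These satisfy
\begin{equation}\label{eq:zeta}
 \Pi_d\zeta=0,\qquad\zeta\ge-\varphi,\qquad\|\zeta\|_2\le2s,\qquad Y\le\sqrt{\sigma_0}+N^{-\eta}\sqrt\sigma\le2\sqrt\sigma .
\end{equation}
Since $h^d=N^{-\gamma/2-\ell\eta/4}\le\sqrt\sigma\,N^{-\ell\eta/8}$, we also have
\begin{equation}\label{eq:invisible}
 \|T_h\zeta\|_2\le h^d\|\zeta\|_2\le2\sigma N^{-1/2-\ell\eta/8}.
\end{equation}

\emph{Step 2: interpolation.} Let $m_i=\E_i\langle\pi\rangle_i$, $M=\sum_im_i$ and $V=\Var(e^{-M})$. For $0\le t\le1$ put
\[
 a_i=m_i+t\tilde\pi_i,\qquad H_t=\prod_i(1-a_i),\qquad G_i=\prod_{j\ne i}(1-a_j).
\]
Here $a_i=\langle\pi^t\rangle_i$, where $\pi^t$ is a convex combination of $\pi$ and its average over the individual's own state. Hence $\|a_i\|_2\le s$, and Lemma~\ref{lem:response} applies to $\pi^t$, uniformly in $t$. We have $\E H_1=\E e^{-\tau S}$ and
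\begin{equation}\label{eq:deriv}
 -\frac{d}{dt}\E H_t=N\,\E[\tilde\zeta_1G_1]+\sum_i\E[\tilde\psi_iG_i].
\end{equation}
We will also use the elementary bound
\begin{equation}\label{eq:prod}
 0\le e^{-\sum_ia_i}-H_t\le\min\Big\{1,\sum_ia_i^2\Big\}.
\end{equation}

\emph{Step 3: the first term of \eqref{eq:deriv}.} Take $k$ and $D$ from Lemma~\ref{lem:response}. Given $X_1$, the states $\theta_j$ with $j\ne1$ are independent normal variables, with means $hX_{1j}$ and variance $1-h^2$. Therefore $\E[T_h^{(1)}k(\theta)\mid X_1]=T_hk(X_1)$, where $T_h$ acts on all coordinates. So
\[
 \E[\tilde\zeta_1G_1]=\E[\zeta(X_1)(G_1-\E_1G_1)]=\E[\zeta\,T_hk]-\E[\zeta(X_1)D]\le\|T_h\zeta\|_2\|k\|_2+\varphi\,\E D .
\]
By \eqref{eq:invisible},
\[
 N\,\E[\tilde\zeta_1G_1]\le C\sigma\big(N^{-\ell\eta/8}\sqrt{\log N}+N^{-\eta/4}\log N\big)=o(\sigma).
\]

\emph{Step 4: the second term.} We have $G_i=H_t+a_iG_i$ with $0\le G_i\le1$, and each $\tilde\psi_i$ has mean zero. By Lemma~\ref{lem:orth} and Cauchy--Schwarz,
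\[
 \sum_i\E[\tilde\psi_iG_i]\le CY\sqrt{\Var H_t}+Y\sqrt\sigma .
\]
By \eqref{eq:prod} and Lemma~\ref{lem:orth},
\[
 \|H_t-e^{-M}\|_2\le\sqrt\sigma+\Big\|\sum_i\tilde\pi_i\Big\|_2\le C\sqrt\sigma .
\]
The second term is therefore at most $CY(\sqrt V+\sqrt\sigma)$.

\emph{Step 5: the starting point.} Since $\E_1\langle\zeta\rangle_1=\E_1T_h\zeta$, we have $\|m_1\|_2\le\|T_h\zeta\|_2+\|\psi\|_2$. As $\sigma\le L\vm$, \eqref{eq:invisible} gives $N\E m_1^2\le2Y^2+o(\sigma)$.

The function $-\log x-x^2/2$ is convex on $(0,1]$, and $\E M=\Lambda$. Jensen's inequality at $x=e^{-M}$ gives $\log\E e^{-M}\ge-\Lambda+V/2$. By \eqref{eq:prod},
\[
 \E H_0\ge e^{-\Lambda}+\tfrac12e^{-L}V-2Y^2-o(\sigma).
\]
Integrating \eqref{eq:deriv} and minimising over $V$,
\[
 \E H_1\ge e^{-\Lambda}+\tfrac12e^{-L}V-CY\sqrt V-CY\sqrt\sigma-o(\sigma)\ge e^{-\Lambda}-CY\sqrt\sigma-o(\sigma).
\]
The bound on $Y$ in \eqref{eq:zeta} completes the proof.
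\end{proof}

\subsection{A Rule That Reaches the Limit}

Let $\Phi_\infty=B(S^*)-c'(0)S^*>0$.

\begin{proposition}\label{prop:build}
If $c''(0)<0$, then $\max\Phi\ge\Phi_\infty+N^{-\gamma-o(1)}$.
\end{proposition}

\begin{proof}
Individuals in a rare range of states will volunteer, and everyone will correct for the volunteering that they perceive.

Because $e^{2\ell}>1+2\ell$, we have $\tanh\ell>\gamma$. Fix $\varepsilon>0$ small enough that $1-\tanh\ell<(1-\varepsilon)(1-\gamma)$. Define $a>0$ by $a^2=(1-\varepsilon)\beta\log N$.

\emph{Step 1: the volunteers.} The function $g(x)=e^{ax-a^2}$ has $\|g\|_2=1$. Reweighting Gaussian measure by $g^2$ gives the normal law with mean $2a$ and variance $1$. The squared Hermite coefficients of $g$ form the Poisson distribution with mean $a^2$. Put
\[
 g_0=g\,\mathbf 1\{|x-2a|\le\sqrt a\},\qquad d=a^2+a^{3/2}.
\]
By Chebyshev's inequality, both $\|g-g_0\|_2$ and $\|g-\Pi_dg\|_2$ tend to zero.

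On its support, $g_0=\exp(a^2+O(a^{3/2}))$, and this support has measure $\exp(-2a^2+O(a^{3/2}))$. So $q=g_0/\E g_0$ is nonnegative with mean $1$. Both $Q=\|q\|_2^2$ and $\sup q$ are $N^{(1-\varepsilon)(1-\gamma)+o(1)}$, and $\|q-\Pi_dq\|_2^2=o(Q)$.

\emph{Step 2: estimating them through the noise.} Let $k_0$ be the polynomial with $T_hk_0=\Pi_dq$. Then
\[
 \|k_0\|_2^2\le h^{-2d}Q=N^{1-\varepsilon+o(1)}.
\]
The set where $|k_0|>N^{1-\varepsilon/4}$ therefore has measure at most $1/N$ for large $N$. Let $k_1$ be zero on this set and equal to $k_0$ elsewhere. Then $\|k_0-k_1\|_1\le N^{-1/2}\|k_0\|_2$, so (F1) gives
\[
 \|T_h(k_0-k_1)\|_2^2\le N^{1-\tanh\ell}=o(Q).
\]
Thus $k=k_1-\E k_1$ satisfies $\Var(q-T_hk)=o(Q)$. Put
\[
 K_i=\frac1{N-1}\sum_{j\ne i}k(X_{ij}).
\]
This is a sum of independent centred terms of size $O(N^{-\varepsilon/4})$, with total variance at most $N^{-\varepsilon/2}$. By Bernstein's inequality, $\Pr(|K_i|>1)\le2\exp(-N^{\varepsilon/4}/C)$.

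\emph{Step 3: the rule.} Let $\bar K_i$ be $K_i$ clipped to $[-1,1]$, and set
\[
 v_i=\frac{S^*}{2N}\big(q(\theta_i)+1-\bar K_i\big).
\]
This rule is anonymous and nonnegative, and it tends to zero uniformly. It has $\sigma\ge S^{*2}Q/(4N)$.

Let $S^0$ be the total vigilance without clipping. Since $|K_i|\le2N$, the tail bound gives $\|S-S^0\|_2=o(1/N)$. We have $\E S^0=S^*$ and
\[
 \E[S^0\mid\theta]=\frac{S^*}{2}+\frac{S^*}{2N}\sum_j(q-T_hk)(\theta_j),
\]
which has variance $o(Q/N)$. The $K_i$ are independent given $\theta$, so $\E\Var(S^0\mid\theta)=O(1/N)$. Hence $\E(S-S^*)^2=o(Q/N)$.

Finally, $B''$ is bounded and $B'(S^*)=c'(0)$. Expanding $B$ at $S^*$ and $c$ at $0$, the linear terms cancel. For large $N$,
\[
 \Phi\ge\Phi_\infty-C\,\E(S-S^*)^2+\tfrac14|c''(0)|\,\sigma\ge\Phi_\infty+\frac{Q}{CN}.
\]
Since $Q/N=N^{-\gamma-\varepsilon(1-\gamma)+o(1)}$ and $\varepsilon$ is arbitrarily small, the result follows.
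\end{proof}

\subsection{Proof of Theorem~\ref{thm:number}}

By concavity, $B(S)\le\Phi_\infty+c'(0)S$. Also $|c(v)-c'(0)v|\le Cv^2$. So every rule satisfies
\begin{equation}\label{eq:upper}
 \Phi\le\Phi_\infty+C\sigma,
\end{equation}
while the constant rule $S^*/N$ has $\Phi\ge\Phi_\infty-C/N$.

Call a rule \emph{good} if its potential is at least that of the best constant rule. Every rule satisfies
\[
 \Phi\le\sup B-(\min c')\,\E S\qquad\text{and}\qquad\Phi\le B'(0)\,\E S .
\]
Good rules therefore have $1/L\le\E S\le L$ for a constant $L$ and all large $N$. For them, $n$ is within a constant factor of $1/\sigma$.

\emph{Part (a).} Here $A_c\le0<\lambda A_b$, so Theorem~\ref{thm:boundary}(a) shows that the optimal rule is constant. It is nonzero because $B'(0)>c'(0)$.

\emph{Part (b).} Let $\Delta(v_0)<0$. Let each individual independently choose $v_0$ with probability $t/N$, and $S^*/N$ otherwise. As $N\to\infty$ the number who choose $v_0$ becomes Poisson with mean $t$, so the potential tends to $\Phi_\infty-t\Delta(v_0)+O(t^2)$. For small fixed $t$ this exceeds $\Phi_\infty$. By \eqref{eq:upper}, optimal rules have $\sigma$ bounded away from zero, so $n$ is bounded.

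\emph{The lower bound on $n$.} Assume \eqref{eq:nolone}, fix $\varepsilon>0$, and take $\delta$ from Proposition~\ref{prop:limit}. Consider a good rule with $\sigma\ge N^{-\gamma-\delta}$. Combine that proposition with the tangent bound
\[
 e^{-\Lambda}\ge e^{-\tau S^*}(1+\tau S^*-\Lambda),
\]
and integrate against $\mu(d\tau)$. This gives
\[
 \E B(S)\le\Phi_\infty+N\,\E[B(S^*+v_1)-B(S^*)]+C\sqrt{\sigma\sigma_0}+o(\sigma).
\]
Subtracting the costs and using \eqref{eq:nolone},
\[
 -C/N\le\Phi-\Phi_\infty\le-\delta_0\sigma+C\sqrt{\sigma\sigma_0}+o(\sigma).
\]
Since $\gamma+\delta<1$, we have $1/N=o(\sigma)$. So for large $N$,
\begin{equation}\label{eq:final}
 \sigma\le C\sigma_0\le CLN^{-\gamma+\varepsilon}.
\end{equation}
The bound $\sigma\le CLN^{-\gamma+\varepsilon}$ is trivial if $\sigma<N^{-\gamma-\delta}$. As $\varepsilon$ is arbitrary, every good rule has $n\ge N^{\gamma-o(1)}$.

\emph{Part (c).} Suppose also that $c''(0)<0$. By Proposition~\ref{prop:build}, \eqref{eq:upper} and the bound just proved, optimal rules satisfy
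\[
 N^{-\gamma-o(1)}\le\Phi-\Phi_\infty\le C\sigma\le N^{-\gamma+o(1)} .
\]
Hence $n=N^{\gamma+o(1)}$. The best constant rule has $\sigma\le L^2/N$, so its potential is $\Phi_\infty+O(1/N)$. This gives the stated gain.

It remains to count the individuals with vigilance in $I=[N^{-\gamma-\varepsilon},N^{-\gamma+\varepsilon}]$. Their expected number is at most $LN^{\gamma+\varepsilon}$, because $\E S\le L$. In the other direction, \eqref{eq:final} applies to optimal rules for large $N$, and gives $\sigma_0\ge N^{-\gamma-o(1)}$. Levels below $I$ contribute at most $LN^{-\gamma-\varepsilon}$ to $\sigma_0$. Each individual with vigilance in $I$ contributes at most $N^{-2\gamma+2\varepsilon}$. Their expected number is therefore at least $N^{\gamma-2\varepsilon-o(1)}$. \qed

\end{document}
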